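# On the Degree of Convexity of Non-Interactive Source Simulation with Fixed Output Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-interactive source simulation (NISS), two agents convert IID samples of a finite source into outputs with a prescribed joint distribution. Salehi and Shirani showed that the simulatable distributions with given marginals form a star-convex set, centered at the product distribution. This work determines how far that property can be strengthened uniformly over output alphabets.

Fix a source with maximal correlation $0<\rho<1$ and nonnegative weights $c_1,\dots,c_m$ of sum at most one. Mix $m$ simulatable distributions with equal marginals using these weights, and give the remaining weight to the product distribution. We prove that every such mixture is simulatable if and only if the agents can choose indices that both equal $i$ with probability at least $c_i$, for all $i$. It follows that the critical exponent of $p$-convexity, up to a constant factor, has a single-letter formula. It equals $(1+\rho)/2$ for the doubly symmetric binary source.

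For every source with $0<\rho<1$, we also construct a mixture of simulatable distributions with uniform marginals, on alphabets of size $\operatorname{poly}(1/\epsilon)$, at total variation distance at least $1-\epsilon$ from every simulatable distribution. Finally, when sources and alphabets vary, the limits of linear images of the centered star-convex sets are exactly the compact $\frac12$-convex sets.

## I. Introduction

Agents with common randomness can time-share: they draw a common index and run the corresponding protocol. This is why achievable regions in information theory are usually convex. Agents who hold only noisy versions of each other's observations cannot agree perfectly on a random index [3], and the argument breaks down.

In the NISS problem, Alice and Bob observe $X^d$ and $Y^d$, drawn IID from $P_{XY}$. Without communicating, they output $U=f(X^d)$ and $V=g(Y^d)$. A target $Q_{UV}$ is *simulatable* if it is a limit of such output distributions. The simulatable set is generally not convex, since it contains every point mass but need not contain a common fair bit.

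In that example the time-sharing index is visible in each output. Salehi and Shirani [1, Lemma 3], following [2], therefore partition the simulatable set according to the output marginals. We call the parts *slices*. They prove that each slice is star-convex about the product distribution, and they use this to reduce NISS to finding the boundary of a slice in a given direction. Within a slice, a time-sharing index is independent of each agent's output, so it is not evident that either agent needs to know it.

This leaves three questions:

- **Convexity:** Are the slices in fact convex?
- **Time-sharing:** If not, which mixtures of points of a slice always remain in the slice?
- **Shape:** Do slices have any geometric structure beyond star-convexity?

The standard impossibility bounds cannot separate a slice from its convex hull. Once the marginals are fixed, the maximal correlation bound [3] and the forward and reverse hypercontractivity bounds [4] are families of linear inequalities in $Q_{UV}$. We know of no earlier proof that a slice can fail to be convex.

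The results below assume that the maximal correlation of the source satisfies $0<\rho<1$, unless stated otherwise.

- **Hiding a Target in a Slice:** Every target can be encoded as a mixture of simulatable distributions with uniform marginals, on larger alphabets. The encoding preserves its distance from the simulatable set to any desired accuracy. (Theorem 1)
- **Exact Time-Sharing Region:** For every weight vector, we determine the supremum, over all alphabets and slices, of the distance between a mixture and the simulatable set. (Theorem 2)
- **Convexity Exponent:** The slices of every source are $\frac12$-convex. Up to a constant independent of the alphabets, they are $p$-convex for $p<1/\lambda$ and not for $p>1/\lambda$. Here $\lambda\in(1,2)$ is read off the hypercontractivity region of the source. (Theorem 3)
- **Possible Shapes:** Up to linear maps and limits, these time-sharing rules are the only constraints on the shape of a slice. (Theorem 4)
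- **Limits of Impossibility Bounds:** A target can satisfy every bound that is convex for fixed marginals and still be almost maximally far from simulatable. (Corollary 1)

*Other Related Works:* Approximate NISS is decidable [5]–[7]. Wang [8] recently proved that $\operatorname{poly}(1/\epsilon)$ samples suffice for a fixed source and fixed output alphabets. Those results concern the number of samples, which is unlimited here.

Agreement on a random index was related to hypercontractivity by Bogdanov and Mossel [13] and by Bavarian, Gavinsky and Ito [14]. The estimates of agreement probabilities in Theorem 3 follow that line of work. The list code of Lemma 1 is a form of common randomness generation [17], [10]. The list bound in Appendix B uses the hypercontractivity argument of [15], [16]. The new step is Lemma 2, which shows that an agent must know the time-sharing index even though his output is independent of it.

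*Organization:* Section II gives definitions and background. Section III develops the hiding construction. Section IV derives the convexity results, and Section V applies them to impossibility bounds. Section VI works out an example with four-letter outputs. Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation and Preliminaries

*Notation.* We write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. We use $d_{TV}(P,Q)=\frac12\sum_z|P(z)-Q(z)|$, which is half of the quantity used in [1].

A source $P=P_{XY}$ has finite alphabets of size at least two and marginals of full support. Its maximal correlation is $\rho$. The doubly symmetric binary source $\mathrm{DSBS}(\rho)$ is a pair of uniform signs with $\mathbb E[XY]=\rho$.

### A. Slices and Admissible Weights

A *protocol* is a pair of functions $f:\mathcal X^d\to\mathcal U$ and $g:\mathcal Y^d\to\mathcal V$, for some $d$. The simulatable set $\mathcal Q(P,\mathcal U,\mathcal V)$ is the closure of the set of output distributions of protocols. We write $\operatorname{dist}(Q)$ for the total variation distance from $Q$ to the simulatable set on the same alphabets.

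By using disjoint blocks of samples, the agents can run protocols independently and obtain private randomness. Simulatability is therefore preserved under products and under local random maps.

**Definition 1 (Slice).** The slice $\mathcal P(P,Q_U,Q_V)$ consists of the simulatable distributions with marginals $Q_U$ and $Q_V$. Its center is $\Pi=Q_UQ_V$. The *centered slice* is $\mathcal P(P,Q_U,Q_V)-\Pi$.

**Definition 2 (Admissible Weights).** A *weight vector* is a vector $c\in[0,1]^m$ with $\sum_ic_i\le1$. For $Q_1,\dots,Q_m$ in one slice, put
$$Q_c=\sum_{i}c_iQ_i+\Big(1-\sum_ic_i\Big)\Pi .$$
The vector $c$ is *admissible* for $P$ if $Q_c$ is simulatable for all finite output alphabets, all slices, and all $Q_1,\dots,Q_m$ in the slice.

Star-convexity says that every weight vector with $m=1$ is admissible. Convexity would say the same for all $m$.

**Definition 3 ($p$-Convexity).** For $0<p\le1$, a subset $K$ of a vector space is *$p$-convex* if $\sum_ic_ix_i\in K$ whenever $x_i\in K$, $c_i\ge0$ and $\sum_ic_i^p\le1$.

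This is the usual notion from the theory of quasi-normed spaces [20], without a symmetry requirement.

### B. Hypercontractivity

Let $\mathcal R(P)$ be the set of $(\alpha,\beta)\in[0,\infty)^2$ such that
$$\alpha D(Q_X\|P_X)+\beta D(Q_Y\|P_Y)\le D(Q_{XY}\|P_{XY})\quad\text{for all }Q_{XY}.$$
It is a compact subset of $[0,1]^2$. Define
$$\lambda=\max\{\alpha+\beta:(\alpha,\beta)\in\mathcal R(P)\},\qquad s(P_{XY})=\sup_{\nu\ne P_Y}\frac{D(\nu_X\|P_X)}{D(\nu\|P_Y)},$$
where $\nu_X$ is the output distribution of the channel $P_{X|Y}$ on input $\nu$.

**Fact 1 (Hypercontractivity [9], [11]).** For $\alpha,\beta\in[0,1]$, we have $(\alpha,\beta)\in\mathcal R(P)$ if and only if $\mathbb E[f(X)g(Y)]\le\|f\|_{1/\alpha}\|g\|_{1/\beta}$ for all $f,g\ge0$. This inequality tensorizes. In particular, for all $d$, $A\subseteq\mathcal X^d$ and $B\subseteq\mathcal Y^d$,
$$\mathbb P(X^d\in A,\,Y^d\in B)\le\mathbb P(X^d\in A)^\alpha\,\mathbb P(Y^d\in B)^\beta .$$

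**Fact 2 (Ahlswede–Gács [9]; see also [10]).** Write $s=s(P_{XY})$. If $0<\rho<1$, then $0<s<1$. For any source and any $\sigma$ with $s<\sigma<1$, every sufficiently large $q$ satisfies
$$\|\mathbb E[f(X)\mid Y]\|_q\le\|f(X)\|_{\sigma q}\quad\text{for all }f.$$
By Hölder's inequality, $(\beta,1-\sigma\beta)\in\mathcal R(P)$ for $\beta=1/(\sigma q)\in(0,1)$.

Thus $1<\lambda<2$ when $0<\rho<1$. The lower bound follows from Fact 2, and $(1,1)\in\mathcal R(P)$ would force independence. For $\mathrm{DSBS}(\rho)$, the region is $(1-\alpha)(1-\beta)\ge\rho^2\alpha\beta$ [19], so $\lambda=2/(1+\rho)$.

**Fact 3 (Reverse Hypercontractivity [12]).** Let $W$ have independent, finitely valued coordinates, not necessarily identically distributed. Obtain $W'$ by resampling each coordinate independently with probability $\delta\in(0,1)$. Then, for all sets $A,B$,
$$\mathbb P(W\in A,\,W'\in B)\ge\big(\mathbb P(W\in A)\,\mathbb P(W\in B)\big)^{2/\delta}.$$

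This is the case $p=q=\delta/2$ of the inequality $\mathbb E[f(W)g(W')]\ge\|f\|_p\|g\|_q$, which holds for $f,g\ge0$ and $p,q\in(0,1)$ with $(1-p)(1-q)\ge1-\delta$.

## III. Hiding a Target in a Slice

Throughout this section $0<\rho<1$ and $s=s(P_{XY})$. Constants denoted by $C$ depend only on the source.

### A. Permuted List Codes

We begin with a distribution in which Bob outputs a uniform symbol and Alice's output narrows it down to a list. It is essential that Alice has only polynomially many possible lists.

**Lemma 1 (List Code).** Let $0<t<s$. There are integers $M_0,N_0\ge2$ and a constant $\gamma>0$ with the following property. For every $n\ge1$, put $M=M_0^n$ and $N=N_0^n$. Then there are a simulatable distribution $R$ on $[M]\times[N]$ with uniform marginals and sets $L(u)\subseteq[N]$, $u\in[M]$, such that
$$|L(u)|\le N^{1-t},\qquad R\big(V\in L(U)\big)\ge1-N^{-\gamma}.$$

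See Appendix A for the proof.

Now let Bob permute his symbol by one of $m$ generic permutations. This changes neither marginal. The next lemma says that in any protocol imitating these distributions, Bob can tell which one is being imitated.

**Lemma 2 (Bob Knows the Index).** Let $m\ge1$ and $0<\eta<1$. There are $M,N\le(2m/\eta)^C$, a simulatable distribution $R$ on $[M]\times[N]$ with uniform marginals, permutations $\pi_1,\dots,\pi_m$ of $[N]$, and sets $G_1,\dots,G_m\subseteq[M]\times[N]$ with the following properties.

i) Let $R_j$ be the distribution of $(U,\pi_j(V))$ for $(U,V)\sim R$. Then $R_j(G_j)\ge1-\eta$ and $|G_j|\le\eta MN$.

ii) Consider any protocol, on any number $d$ of samples, with outputs $(U,V)\in[M]\times[N]$. Call $v$ *light* if $\mathbb P(V=v)\le1/(\eta N)$. There is a function $J=J(Y^d)\in[m]$ such that
$$\sum_{j=1}^m\mathbb P\big((U,V)\in G_j,\ V\text{ light},\ J\ne j\big)\le\eta .$$

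The proof, in Appendix B, runs as follows. Suppose that Bob's input leaves two indices plausible. Resample a small fraction of Alice's input, conditionally on Bob's. With non-negligible probability, the two versions of her input then produce valid lists for two different indices. The intersection of these lists reveals much more about $V$ than either list does. However, one list already uses most of the information that the source can supply, and the resampling adds very little.

### B. The Hiding Theorem

Applying Lemma 2 in both directions forces each agent to know one index.

**Theorem 1 (Hiding a Target).** Let $0<\rho<1$, $m\ge1$ and $0<\epsilon<1$. There are $k\le(2m/\epsilon)^C$ and simulatable distributions $Q_{ab}$, $a,b\in[m]$, on $[k]\times[k]$, all with uniform marginals, such that the following hold.

i) If $w_{ab}\ge0$ and a distribution $Q$ satisfies $Q\ge\sum_{a,b}w_{ab}Q_{ab}$ entrywise, then
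$$\operatorname{dist}(Q)\ge\min_{T\in\mathcal Q(P,[m],[m])}\ \sum_{a,b}\big(w_{ab}-T(a,b)\big)_+-\epsilon .$$

ii) For every distribution $W$ on $[m]\times[m]$,
$$\operatorname{dist}(W)-\epsilon\le\operatorname{dist}\Big(\sum_{a,b}W(a,b)Q_{ab}\Big)\le\operatorname{dist}(W).$$

See Appendix C for the proof. By part ii), the whole $m\times m$ simulation problem, with all of its marginals, reappears to accuracy $\epsilon$ inside the convex hull of one slice.

## IV. Time-Sharing and the Convexity Exponent

### A. The Admissible Weights

**Definition 4 (Agreement Region).** For a weight vector $c$, let
$$\Gamma(c)=\min_{T\in\mathcal Q(P,[m],[m])}\sum_{i=1}^m\big(c_i-T(i,i)\big)_+ .$$
The *agreement region* is $\mathcal A_m(P)=\{c:\Gamma(c)=0\}$.

**Lemma 3 (Imperfect Time-Sharing).** For every source, every $c\in\mathcal A_m(P)$ is admissible.

*Proof.* Choose a simulatable $T$ with $T(i,i)\ge c_i$ for all $i$. The agents independently simulate $(I,J)\sim T$ and $(U_i,V_i)\sim Q_i$ for $i\in[m]$. Bob outputs $V_J$. Alice outputs $U_I$ with probability $c_I/T(I,I)$, where $0/0=0$. Otherwise she outputs a fresh sample of $Q_U$.

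With probability $c_i$, both agents use the $i$th pair. In every other case their outputs have distribution $\Pi$. ∎

No other method of time-sharing does better in the worst case.

**Theorem 2 (Exact Time-Sharing Region).** Let $0<\rho<1$. For every weight vector $c$,
$$\sup\ \operatorname{dist}(Q_c)=\Gamma(c),$$
where the supremum is over finite output alphabets, slices, and $Q_1,\dots,Q_m$ in the slice. Uniform marginals suffice to approach the supremum. In particular, $c$ is admissible if and only if $c\in\mathcal A_m(P)$.

*Proof.* Let $T$ attain $\Gamma(c)$, and put $c_i'=\min(c_i,T(i,i))$. By Lemma 3, $Q_{c'}$ is simulatable. Moreover,
$$d_{TV}(Q_c,Q_{c'})\le\sum_i(c_i-c_i')=\Gamma(c).$$

Conversely, take $Q_i=Q_{ii}$ from Theorem 1. Apply part i) with $w_{ii}=c_i$ and $w_{ab}=0$ for $a\ne b$. This gives $\operatorname{dist}(Q_c)\ge\Gamma(c)-\epsilon$. ∎

### B. A Single-Letter Exponent

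**Theorem 3 (Convexity Exponent).**

i) For every source, every centered slice is $\frac12$-convex.

ii) If $0<\rho<1$, every admissible $c$ satisfies $\sum_ic_i^{1/\lambda}\le1$.

iii) If $0<\rho<1$ and $0<p<1/\lambda$, there is $\kappa=\kappa(P,p)>0$ such that $\kappa c$ is admissible for every $m$ and every $c\in[0,1]^m$ with $\sum_ic_i^p\le1$. No such $\kappa$ exists for $p>1/\lambda$.

See Appendix D for the proof.

Since $\lambda>1$, part ii) excludes every probability vector other than a point mass. For $\rho=0$ each slice is a single point, and for $\rho=1$ every target is simulatable [3]. Hence **all slices of a source are convex if and only if $\rho\in\{0,1\}$.**

For $\mathrm{DSBS}(\rho)$ the critical exponent is $(1+\rho)/2$. Letting $\rho\to0$ shows that $c$ is admissible for all sources if and only if $\sum_i\sqrt{c_i}\le1$.

**Remark 1.** For a matrix $\Delta$ with zero row and column sums, put
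$$\|\Delta\|=\inf\{t>0:\Pi+\Delta/t\text{ lies in the slice}\}.$$
Up to normalization and the choice of sign, $1/\|\Delta\|$ is the directional maximal correlation of [1]. Theorem 3 says that
$$\Big\|\sum_i\Delta_i\Big\|\le\kappa^{-1}\Big(\sum_i\|\Delta_i\|^p\Big)^{1/p}$$
holds uniformly over slices and numbers of terms when $p<1/\lambda$, and fails when $p>1/\lambda$.

### C. The Possible Shapes

The next result shows that slices obey no further constraint that is preserved by linear maps and limits. Limits are taken in the Hausdorff metric.

**Theorem 4 (Shapes of Slices).** Let $K\subset\mathbb R^D$ be nonempty and compact.

i) Fix a source with $0<\rho<1$. Then $K$ is a limit of linear images of its centered slices if and only if $\sum_ic_ix_i\in K$ for all $m$, all $x_1,\dots,x_m\in K$ and all $c\in\mathcal A_m(P)$.

ii) If the source may also vary, then $K$ is such a limit if and only if it is $\frac12$-convex. Doubly symmetric binary sources suffice.

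See Appendix E for the proof.

## V. Consequences for Impossibility Bounds

A *local image* of $Q_{UV}$ is obtained by passing $U$ and $V$ through separate channels. It is *$r$-ary* if both new alphabets have size at most $r$.

**Corollary 1 (Targets That Evade Convex Bounds).** Let $0<\rho<1$.

i) For every $0<\epsilon<\frac12$, there are $k\le\epsilon^{-C}$ and a distribution $Q$ in the convex hull of the uniform-marginal slice on $[k]\times[k]$ such that $\operatorname{dist}(Q)\ge1-\epsilon$. Every binary local image of $Q$ is simulatable.

ii) For every $r\ge2$, there is a target $Q'$ with $\operatorname{dist}(Q')\ge1/(2r^2)$, all of whose $r$-ary local images are simulatable.

See Appendix F for the proof.

The target in part i) satisfies every necessary condition for simulatability that defines a convex set when the marginals are fixed. This includes the bounds of [3] and [4].

Polynomial alphabet size is necessary in part i). A distribution with uniform marginals on $[k]\times[k]$ satisfies $\Pi\ge Q/k$ entrywise, so $\operatorname{dist}(Q)\le1-1/k$.

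## VI. A Case Study with Four-Letter Outputs

The alphabets in Theorem 1 depend on the source. For the DSBS, non-convexity already occurs with four letters. For $u,v\in\{-1,1\}^2$ and $\theta\in[-1,1]$, define
$$Q^{(\theta)}(u,v)=\frac{1+\rho u_1v_1}{16}\times\begin{cases}1+\rho u_2v_2,&u_1=v_1,\\ 1+\theta\rho u_2v_2,&u_1\ne v_1.\end{cases}$$
These distributions have uniform marginals and form a line segment.

**Proposition 1 (A Segment Meeting a Slice in Three Points).** For $0<\rho<1$, the distribution $Q^{(\theta)}$ is simulatable from $\mathrm{DSBS}(\rho)$ if and only if $\theta\in\{-1,0,1\}$.

See Appendix G for the proof.

## VII. Conclusion and Future Directions

The star-convexity of [1] improves to $\frac12$-convexity, and this is the best possible statement across all sources and alphabets. For a fixed source with $0<\rho<1$, the admissible weights are exactly the achievable agreement probabilities, and the critical exponent is $1/\lambda$.

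Several questions remain. Theorem 3 does not decide whether a constant $\kappa$ exists at $p=1/\lambda$. We do not know whether some fixed output size, such as $3\times3$, gives a non-convex slice for every source with $0<\rho<1$. The best exponent $C$ in Corollary 1 is also unknown.

## Appendix A: Proof of Lemma 1

Since $t<s$, there is a distribution $\nu$ with rational entries such that
$$D_X:=D(\nu_X\|P_X)>tD_Y,\qquad D_Y:=D(\nu\|P_Y)>0 .$$

**Step 1: A single code.** Let $\ell$ be a large multiple of the denominators of $\nu$. Let $q_\ell$ be the probability that $Y^\ell$ has type $\nu$, and put $N_0=\lceil\ell/q_\ell\rceil$. By the method of types, $\log N_0=\ell D_Y+o(\ell)$.

The agents use $N_0$ blocks of length $\ell$. Bob outputs the index $V_0$ of a uniformly chosen block of type $\nu$. If there is none, which has probability at most $e^{-\ell}$, he outputs a uniform index. By symmetry, $V_0$ is uniform on $[N_0]$.

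Alice outputs the set $S$ of blocks whose type is within total variation distance $\ell^{-1/3}$ of $\nu_X$. Chebyshev's inequality, applied conditionally on Bob's input and choice, gives $\mathbb P(V_0\notin S)=o(1)$. The method of types gives $\mathbb E|S|\le N_0e^{-\ell D_X+o(\ell)}$. Since $D_X\le D_Y$,
$$H(V_0\mid S)\le\log2+\mathbb P(V_0\notin S)\log N_0+\log(1+\mathbb E|S|)\le\ell(D_Y-D_X)+o(\ell).$$
Fix $\ell$ so large that $N_0\ge2$ and $H(V_0\mid S)<(1-t)\log N_0$.

**Step 2: A uniform output for Alice.** Partition $[0,1]$ into intervals whose lengths are the probabilities of the values of $S$. Alice draws $\xi$ uniformly from the interval corresponding to $S$ and outputs $U_0=\lceil M_0\xi\rceil$. This is uniform on $[M_0]$.

As $M_0\to\infty$, we have $H(S\mid U_0)\to0$. We may therefore fix $M_0\ge2$ with $H(V_0\mid U_0)<(1-t)\log N_0$.

**Step 3: Products.** Let $R$ be the distribution of $n$ independent copies of $(U_0,V_0)$. Put
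$$L(u)=\{v:R(v\mid u)\ge N^{-(1-t)}\}.$$
Then $|L(u)|\le N^{1-t}$. The variable $-\log R(V\mid U)$ is a sum of $n$ bounded IID terms, each with mean less than $(1-t)\log N_0$. Hoeffding's inequality gives $R(V\notin L(U))\le N^{-\gamma}$ for some $\gamma>0$. ∎

## Appendix B: Proof of Lemma 2

**Step 1: Parameters.** Put $t=2s/3$. Since $0<s<1$, we can fix $\sigma,\tau$ and $\delta\in(0,1)$ with
$$(1-\delta)s+\delta<\sigma<\tau<\min(2t,1).$$

Extend $(X,Y)$ by a variable $X'$. With probability $1-\delta$, let $X'=X$. Otherwise, draw $X'$ afresh from $P_{X|Y}(\cdot\mid Y)$. Put $Z=(X,X')$.

The channel from $Y$ to $Z$ is a mixture that gives weight $1-\delta$ to the channel with output $(X,X)$. Joint convexity of relative entropy and data processing give
$$s(P_{ZY})\le(1-\delta)s+\delta<\sigma .$$
By Fact 2, there is $\beta\in(0,1)$ with
$$(\beta,1-\sigma\beta)\in\mathcal R(P_{ZY}).\tag{1}$$
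All of these parameters depend only on $P$.

**Step 2: The permutations.** Take $R$ and $L(\cdot)$ from Lemma 1, with $N\ge m$ large. Choose $\pi_1,\dots,\pi_m$ independently and uniformly. Put $h=\lceil N^{1-\tau}\rceil$. For $i\ne j$ and any $u,u'$,
$$\mathbb P\big(|\pi_i(L(u))\cap\pi_j(L(u'))|\ge h\big)\le\binom{|L(u)|}{h}\Big(\frac{|L(u')|}{N}\Big)^h\le\big(eN^{\tau-2t}\big)^h .$$
For large $N$ this is at most $2^{-h}$. There are at most $m^2M^2$ choices of $(i,j,u,u')$, and this number is polynomial in $N$. Hence, once $N$ exceeds a constant, we can fix permutations satisfying
$$|\pi_i(L(u))\cap\pi_j(L(u'))|\le N^{1-\tau}\quad\text{for all }i\ne j\text{ and all }u,u'.\tag{2}$$

Define $G_j=\{(u,v):v\in\pi_j(L(u))\}$. Then $R_j(G_j)\ge1-N^{-\gamma}$ and $|G_j|\le N^{-t}MN$. Part i) holds once $N^{-\gamma}$ and $N^{-t}$ are at most $\eta$.

**Step 3: Short lists rarely contain a light output.** Fix a protocol $U=f(X^d)$, $V=g(Y^d)$, and indices $i\ne j$. The set
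$$\Lambda=\pi_i\big(L(f(X^d))\big)\cap\pi_j\big(L(f(X'^d))\big)$$
is a function of $Z^d$. By (2), it has at most $N^{1-\tau}$ elements. Using (1), Fact 1 and Hölder's inequality,
$$\begin{aligned}
\mathbb P(V\in\Lambda,\ V\text{ light})
&\le\sum_{v\text{ light}}\mathbb P(v\in\Lambda)^\beta\,\mathbb P(V=v)^{1-\sigma\beta}\\
&\le(\eta N)^{-(1-\sigma)\beta}\sum_v\mathbb P(v\in\Lambda)^\beta\,\mathbb P(V=v)^{1-\beta}\\
&\le(\eta N)^{-(1-\sigma)\beta}\,(\mathbb E|\Lambda|)^\beta
\le\big(N^{\sigma-\tau}/\eta\big)^\beta .
\end{aligned}\tag{3}$$

**Step 4: Two plausible indices produce such a list.** For $y\in\mathcal Y^d$, put
$$p_j(y)=\mathbb P\big((U,V)\in G_j,\ V\text{ light}\mid Y^d=y\big).$$
Given $Y^d=y$, the output $V$ is fixed and the coordinates of $X^d$ are independent. The sequence $X'^d$ is obtained by resampling each of them with probability $\delta$. Apply Fact 3 to the sets $\{x:(f(x),g(y))\in G_i\}$ and $\{x:(f(x),g(y))\in G_j\}$. This gives
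$$\mathbb P(V\in\Lambda,\ V\text{ light}\mid Y^d=y)\ge\min\big(p_i(y),p_j(y)\big)^{4/\delta}.$$
Both sides are zero when $g(y)$ is not light. Averaging over $y$, and using Jensen's inequality and (3), we obtain
$$\mathbb E\min\big(p_i(Y^d),p_j(Y^d)\big)\le\big(N^{\sigma-\tau}/\eta\big)^{\beta\delta/4}.$$

**Step 5: Bob's guess.** Let $J(y)$ maximize $p_j(y)$ over $j$. The sum in part ii) equals
$$\mathbb E\sum_{j\ne J}p_j(Y^d)\le\sum_{i<j}\mathbb E\min\big(p_i(Y^d),p_j(Y^d)\big)\le m^2\big(N^{\sigma-\tau}/\eta\big)^{\beta\delta/4}.$$
This bound does not depend on $d$. Since $\sigma<\tau$, it is at most $\eta$ when $N\ge(2m/\eta)^{C_1}$ for a suitable constant $C_1$. Enlarge $C_1$ to meet the conditions of Step 2, and let $N$ be the least such power of $N_0$. Then $M,N\le(2m/\eta)^C$. ∎

## Appendix C: Proof of Theorem 1

Put $\eta=\epsilon/6$. Lemma 2 gives distributions $R_b$ and sets $G_b$ for a pair of outputs $(U_2,V_2)$. Applied with the agents exchanged, it gives distributions $\tilde R_a$ and sets $\tilde G_a$ for a pair $(U_1,V_1)$. In this second family, Alice's symbol $U_1$ is the one permuted.

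Define $Q_{ab}=\tilde R_a\otimes R_b$, with outputs $U=(U_1,U_2)$ and $V=(V_1,V_2)$. These distributions are simulatable and have uniform marginals. Append independent private uniform symbols so that both alphabets have the same size $k\le(2m/\epsilon)^C$. All sets below ignore the appended symbols.

**Part i).** Consider any protocol, with output distribution $S$. Apply part ii) of Lemma 2 to each of its two pairs of outputs. This yields indices $I=I(X^d)$ and $J=J(Y^d)$. Their joint distribution $T$ is simulatable.

Define
$$F_{ab}=\{(u_1,v_1)\in\tilde G_a,\ (u_2,v_2)\in G_b,\ u_1\text{ and }v_2\text{ are light}\},$$
where lightness refers to this protocol. At most an $\eta$ fraction of the symbols in either alphabet are not light. Since $Q_{ab}$ has uniform marginals, $Q_{ab}(F_{ab})\ge1-4\eta$.

Let $\mathcal D=\{(a,b):w_{ab}>T(a,b)\}$ and $F=\bigcup_{(a,b)\in\mathcal D}F_{ab}$. The hypothesis on $Q$ implies $\sum w_{ab}\le1$, so
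$$Q(F)\ge\sum_{\mathcal D}w_{ab}Q_{ab}(F_{ab})\ge\sum_{\mathcal D}w_{ab}-4\eta .$$
By Lemma 2, there is an exceptional event of probability at most $2\eta$ outside which, for all $a,b$, an output in $F_{ab}$ implies $(I,J)=(a,b)$. Hence $S(F)\le T(\mathcal D)+2\eta$, and
$$d_{TV}(Q,S)\ge Q(F)-S(F)\ge\sum_{a,b}\big(w_{ab}-T(a,b)\big)_+-6\eta .$$
Taking the infimum over protocols proves part i).

**Part ii).** The lower bound is part i) with $w=W$.

For the upper bound, let $T$ be a simulatable distribution nearest to $W$. The agents simulate $(a,b)\sim T$ and, independently, the two unpermuted list codes. Alice applies her $a$th permutation to $U_1$, and Bob applies his $b$th permutation to $V_2$. The result is $\sum T(a,b)Q_{ab}$, whose distance from $\sum W(a,b)Q_{ab}$ is at most $d_{TV}(T,W)$. ∎

## Appendix D: Proof of Theorem 3

**Part i).** Suppose $\sum_i\sqrt{c_i}\le1$. Each agent can privately choose index $i$ with probability at least $\sqrt{c_i}$. Thus $c\in\mathcal A_m(P)$, and Lemma 3 applies.

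**Part ii).** By Theorem 2, there is a simulatable $T$ with $T(i,i)\ge c_i$. Let $(a_i)$ and $(b_i)$ be its marginals. Choose $(\alpha,\beta)\in\mathcal R(P)$ with $\alpha+\beta=\lambda$. Fact 1 passes to limits of protocols and gives $c_i\le a_i^\alpha b_i^\beta$. By Hölder's inequality,
$$\sum_ic_i^{1/\lambda}\le\sum_ia_i^{\alpha/\lambda}b_i^{\beta/\lambda}\le1 .$$

**Part iii).** If $p>1/\lambda$, take $c_i=m^{-1/p}$. For any fixed $\kappa>0$, the vector $\kappa c$ violates part ii) when $m$ is large.

Now let $r=1/p>\lambda$. We first find $\kappa_0>0$ such that, for each $a\in(0,1]$, there are an event $A$ for Alice and an event $B$ for Bob with
$$\mathbb P(A)\le a,\qquad\mathbb P(B)\le a,\qquad\mathbb P(A\cap B)\ge\kappa_0a^r.\tag{4}$$

Fix $r'\in(\lambda,r)$. As $Q$ ranges over the distributions supported within the support of $P$, the points
$$\big(r'D(Q_X\|P_X)-D(Q\|P),\ \ r'D(Q_Y\|P_Y)-D(Q\|P)\big)$$
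form a compact set. For every $\theta\in[0,1]$, the pair $(\theta r',(1-\theta)r')$ lies outside $\mathcal R(P)$. Hence some point $(x,y)$ of this set has $\theta x+(1-\theta)y>0$. By the minimax theorem, the convex hull of the set contains a point with both coordinates positive.

Thus there are finitely many distributions $Q^{(l)}$ and positive weights $\omega_l$, summing to one, whose averaged divergences $d_X,d_Y,d_{XY}$ satisfy
$$d_{XY}<r'\min(d_X,d_Y).$$

Use blocks of lengths $\lfloor\omega_ln\rfloor$. For block $l$, choose a joint type supported within the support of $Q^{(l)}$ and converging to $Q^{(l)}$. Let $A$ be the event that each of Alice's blocks has the corresponding marginal type, and define $B$ likewise. The method of types gives
$$\mathbb P(A)=e^{-nd_X+o(n)},\quad\mathbb P(B)=e^{-nd_Y+o(n)},\quad\mathbb P(A\cap B)\ge e^{-nd_{XY}-o(n)}.$$
Take $n=(1+o(1))\log(1/a)/\min(d_X,d_Y)$, large enough that $\mathbb P(A),\mathbb P(B)\le a$. Then $\mathbb P(A\cap B)\ge a^r$ for all $a$ up to some $a_0>0$. For larger $a$, reuse the events for $a_0$. This proves (4) with $\kappa_0=a_0^r$.

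Finally, suppose $\sum_ic_i^p\le1$. On disjoint samples, take events $A_i,B_i$ from (4) with $a_i=c_i^p/4$, using empty events if $c_i=0$. Alice outputs $i$ if $A_i$ is the only one of her events that occurs, and outputs $1$ otherwise. Bob does the same with the events $B_i$. Their joint distribution satisfies
$$T(i,i)\ge\mathbb P(A_i\cap B_i)\prod_{j\ne i}(1-2a_j)\ge\tfrac12\kappa_04^{-r}c_i .$$
Lemma 3 completes the proof, with $\kappa=\frac12\kappa_04^{-r}$. ∎

## Appendix E: Proof of Theorem 4

Closure under a given weight vector is preserved by linear maps and Hausdorff limits. Necessity in both parts therefore follows from Lemma 3 and Theorem 3 i).

For sufficiency in part i), let $x_1,\dots,x_m\in K$ be an $\epsilon$-net of $K$, and put $B=\max_{x\in K}\|x\|_2$. Use the construction of Appendix C with a small parameter $\eta$. Put $H_i=\tilde G_i\times G_i$. Then
$$Q_{ii}(H_i)\ge1-2\eta,\qquad\Pi(H_i)\le\eta .$$
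Define a linear map on signed measures by
$$\Psi(\Delta)=\sum_i\Delta(H_i)\,x_i .$$

Let $S$ belong to the uniform-marginal slice, and take protocols whose output distributions $S_n$ converge to $S$. Their marginals converge to uniform, so eventually every symbol is light. Lemma 2 then gives simulatable distributions $T_n$ of the indices $(I,J)$ with
$$\sum_i\big(S_n(H_i)-T_n(i,i)\big)_+\le2\eta .$$
Pass to a subsequence along which $T_n\to T$, and put $c_i=\min(S(H_i),T(i,i))$. Then
$$c\in\mathcal A_m(P),\qquad\sum_i|S(H_i)-c_i|\le2\eta.\tag{5}$$
Consequently $\Psi(S-\Pi)$ is within $(m+2)\eta B$ of the point $\sum_ic_ix_i\in K$.

In the other direction, take $S=Q_{jj}$. By (5), $\sum_iS(H_i)\le1+2\eta$, while $S(H_j)\ge1-2\eta$. Hence $\Psi(Q_{jj}-\Pi)$ is within $(m+6)\eta B$ of $x_j$.

The image of the centered slice is therefore within Hausdorff distance $\epsilon+(m+6)\eta B$ of $K$. Letting first $\eta$ and then $\epsilon$ tend to zero proves part i).

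For part ii), choose the net first. By Theorem 3 ii), every $c\in\mathcal A_m(\mathrm{DSBS}(\rho))$ satisfies $\sum_ic_i^{(1+\rho)/2}\le1$. By compactness, for sufficiently small $\rho>0$, every such $c$ is within $\ell_1$-distance $\epsilon$ of a vector $c'$ with $\sum_i\sqrt{c'_i}\le1$. Since $K$ is $\frac12$-convex, $\sum_ic_i'x_i\in K$. The preceding argument now applies to this source, with an additional error of $\epsilon B$. ∎

## Appendix F: Proof of Corollary 1

Suppose that $c'\in\mathcal A_m(P)$ and $c'_i\le1/m$ for all $i$. By Theorem 3 ii),
$$\sum_ic_i'\le m^{1/\lambda-1}\sum_i(c_i')^{1/\lambda}\le m^{1/\lambda-1}.$$
Apply this to $c_i'=\min(\theta/m,T(i,i))$, where $T$ is simulatable and $0<\theta\le1$. We obtain
$$\Gamma(\theta/m,\dots,\theta/m)\ge\theta-m^{1/\lambda-1}.$$
Take the distributions of Theorem 1 with accuracy $\epsilon'$, and put $\bar Q=\frac1m\sum_iQ_{ii}$. Then
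$$\operatorname{dist}\big(\theta\bar Q+(1-\theta)\Pi\big)\ge\theta-m^{1/\lambda-1}-\epsilon'.\tag{6}$$

**Part i).** Take $Q=\bar Q$, $\theta=1$, $\epsilon'=\epsilon/2$ and $m=\lceil(2/\epsilon)^{\lambda/(\lambda-1)}\rceil$. The distance bound follows from (6), and the alphabet bound from Theorem 1.

A binary local image of $\bar Q$ is a convex combination of points of one binary slice. Such a slice is a star-convex subset of a line, so it is convex.

**Part ii).** Take $\theta=r^{-2}$ and $Q'=\theta\bar Q+(1-\theta)\Pi$. For large $m$ and small $\epsilon'$, (6) gives $\operatorname{dist}(Q')\ge1/(2r^2)$.

Under any $r$-ary local map, $\bar Q-\Pi$ is sent into the convex hull of a centered slice of dimension at most $(r-1)^2$. By Carathéodory's theorem, its image is a convex combination of at most $r^2$ points of that centered slice, with weights $\omega_l$. The Cauchy–Schwarz inequality gives $\sum_l\sqrt{\theta\omega_l}\le1$. By Theorem 3 i), the image of $Q'$ is simulatable. ∎

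## Appendix G: Proof of Proposition 1

For achievability, let $U_1=X_1$ and $V_1=Y_1$. Alice chooses $U_2$ as follows, and Bob applies the same rule to his input.

- For $\theta=1$, take $U_2=X_2$.
- For $\theta=-1$, take $U_2=X_1X_2$.
- For $\theta=0$, take $U_2=X_2$ if $X_1=1$, and $U_2=X_3$ otherwise.

For the converse we use the Friedgut–Kalai–Naor theorem [18]: a $\pm1$-valued function with level-one Fourier weight at least $1-\epsilon$ differs from some signed coordinate $\pm x_i$ with probability $O(\epsilon)$, uniformly in the dimension.

Consider a sequence of pairs of $\pm1$-valued functions with $\mathbb Ef\to0$, $\mathbb Eg\to0$ and $\mathbb E[f(X^d)g(Y^d)]\to\rho$. Let $a$ and $b$ be their level-one weights. The Fourier expansion gives
$$\mathbb E[fg]\le o(1)+\rho\sqrt{ab}+\rho^2\sqrt{(1-a)(1-b)}\le o(1)+\rho^2+(\rho-\rho^2)\sqrt{ab}.$$
Hence $a,b\to1$, and both functions are $o(1)$-close to signed coordinates. Since their correlation tends to $\rho>0$, these signed coordinates eventually coincide.

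Now take protocols converging to $Q^{(\theta)}$, and apply this observation to $(U_1,V_1)$. The source is unchanged if samples are reordered or if one sample is negated on both sides. After altering the outputs with probability $o(1)$, we may therefore assume that $U_1=X_1$ and $V_1=Y_1$.

Let $f_x$ be the restriction of $U_2$ to $X_1=x$, and let $g_y$ be the restriction of $V_2$ to $Y_1=y$. Each value of $(X_1,Y_1)$ has positive probability. Thus these four functions have means tending to zero, and
$$\mathbb E[f_1g_1]\to\rho,\qquad\mathbb E[f_{-1}g_{-1}]\to\rho,\qquad\mathbb E[f_1g_{-1}]\to\theta\rho .$$
By the first two limits, $f_1$ and $g_{-1}$ are $o(1)$-close to signed coordinates. A signed coordinate of Alice and one of Bob have correlation $0$ or $\pm\rho$. Hence $\theta\in\{-1,0,1\}$. ∎
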